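# Bargaining Sequences for Cooperative Wi-Fi Deployment: A Short Proof of the Three-Type Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the model of Yu, Cheung, and Huang, in which a mobile network operator (MNO) with increasing concave offloading benefits conducts one Nash bargaining with each venue owner (VO), in turn and under complete information. Their main theorem divides the VOs into three types. It states that some optimal bargaining sequence takes the types in order, and that the order inside the first and last groups is then irrelevant to the MNO. We give a short, self-contained proof of the whole theorem. For an *exogenous* sequence, we show that the MNO's payoff is the value of an online selection problem in which each VO is available independently with probability 1/2. For an *endogenous* sequence, the theorem then follows by modifying one optimal selection rule. The proof uses a single induction and no adjacent exchanges.

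## 1 Introduction

### 1.1 Motivation

A *mobile network operator* (MNO) that wants to offload traffic to public Wi-Fi needs the consent of the *venue owners* (VOs). Hotspots are costly, and each one reduces the offloading value of the others. When the MNO negotiates with one VO at a time, its payoff can therefore depend on whom it approaches first.

Yu, Cheung, and Huang [1] formulated this problem with the Nash bargaining solution [2]. A *type 1* venue covers its cost without any offloading benefit. A *type 3* venue fails to cover its cost even as the only hotspot, and all other venues are of *type 2*. The main theorem of [1] says that the MNO loses nothing by taking the types in the order 1, 2, 3, with the first and last groups ordered arbitrarily.

The proof in [1] rests on seven lemmas about the MNO's continuation payoffs. After deriving a recursion for these payoffs (Lemma 1), it establishes their properties by three backward inductions (Lemmas 2–4 and the proof of Proposition 3). It then computes the effect of two kinds of adjacent exchange (Lemmas 5 and 6), and carries that effect back to the first step by a fourth induction (Lemma 7). Finally, it sorts the sequence by repeated exchanges. We look for an argument that reaches the sorted sequence directly.

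### 1.2 Our Work

We first fix the bargaining sequence and ask: *Is the MNO's payoff the optimal value of a problem with only one decision maker?* It is. A planner meets the VOs in the given order, and a fair coin tells it whether the current VO is available. The planner irrevocably accepts or rejects each available VO so as to maximize the expected social welfare.

We then let the sequence vary and ask: *Why should type 1 come first and type 3 last?* The planner may as well accept every available type 1 VO and reject every type 3 VO. Only the type 2 decisions need information, and meeting the type 1 VOs first supplies more of it.

Our contributions are the following.

- *A formula for the bargaining payoff:* For every sequence, the MNO's payoff equals the planner's optimal value (Proposition 2).
- *A short proof of the structural property:* One modification of an optimal rule proves Theorem 1 of [1] in full. Of the seven lemmas, we keep only the recursion, which we derive again. We need no monotonicity or increment bounds for continuation payoffs, and no exchange computations.
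- *A common explanation of two special cases:* If all VOs are of type 1, or if they are sortable and taken in sorted order, the planner does as well as if it knew all the coins in advance. This recovers Theorems 3 and 4(i) of [1].

### 1.3 Literature Review

#### 1.3.1 One-to-Many Bargaining

The closest work is [1]. The model, the types, and Theorem 1 are due to its authors, and we know of no proof other than theirs. Our recursion (10) is their Lemma 1 up to an additive normalization. When all VOs are of type 1, they also read the MNO's payoff as the expected welfare under fair coin flips, in agreement with Gao *et al.* [3] and Moresi *et al.* [4]. That observation is our starting point. We extend it to all types by allowing an available VO to be rejected.

Other works study the choice of sequence in different models. Raskovich [5] considered buyers who choose the order in which to approach rival suppliers. Münster and Reisinger [6] examined how bargaining strengths and externalities determine a principal's preferred order.

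#### 1.3.2 Online Selection

Hill [7] and Agrawal *et al.* [8] studied optimal stopping when the order of observation can be chosen. Our planner's problem is similar, but it may accept several VOs. The tools we apply to it are standard: dynamic programming, fixing random bits by averaging, and the principle, associated with Blackwell [9], that a better informed decision maker can imitate a less informed one. The reading of a Nash bargain as a take-it-or-leave-it offer by a random proposer is also standard. Our proofs do not rely on any cited result.

Section 2 recalls the model, and Section 3 solves a single bargaining step. Sections 4 and 5 treat exogenous and endogenous sequences, and Section 6 concludes. Appendices A–D contain the complete proof of the main theorem.

## 2 System Model

### 2.1 Basic Settings

We use the model of [1]. There is one MNO, a set $\mathcal N=\{1,\ldots,N\}$ of VOs, and $T$ time periods. A hotspot at venue $n$ offloads traffic $X_n^t\ge0$ in period $t$ and brings VO $n$ a revenue $R_n\ge0$. It also gives the MNO an advertising profit $A_n\ge0$ at a cost $C_n\ge0$. We write $Q_n\triangleq R_n+A_n-C_n$.

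The MNO values the total traffic offloaded in period $t$ through an increasing concave function $f_t$ with $f_t(0)=0$. All parties know these data.

### 2.2 MNO's Payoff, VO's Payoff, and Social Welfare

Let $b_n\in\{0,1\}$ indicate deployment at venue $n$, and let $p_n\in\mathbb R$ be the MNO's payment to VO $n$. VO $n$'s payoff is $\pi_n\triangleq b_nR_n+p_n$. Since payments are unrestricted, we may regard the parties as bargaining over $(b_n,\pi_n)$.

The social welfare under $\boldsymbol b=(b_1,\ldots,b_N)$ is

$$
\Psi(\boldsymbol b)\triangleq\sum_{t=1}^T f_t\Big(\sum_{n=1}^N b_nX_n^t\Big)+\sum_{n=1}^N b_nQ_n. \tag{1}
$$

The MNO's payoff is the part that the VOs do not receive:

$$
\Psi(\boldsymbol b)-\sum_{n=1}^N\pi_n. \tag{2}
$$

## 3 One-to-One Bargaining

Suppose that a result $(b,\pi)$ gives the VO $\pi$ and the MNO $g(b)-\pi$, where $g(0)$ and $g(1)$ are arbitrary real numbers. Disagreement is the result $(0,0)$. The *Nash bargaining solution* (NBS) maximizes the product of the two gains over disagreement:

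$$
\max_{b\in\{0,1\},\ \pi\in\mathbb R}\ \big(g(b)-\pi-g(0)\big)\cdot\pi
\qquad\text{s.t.}\quad g(b)-\pi-g(0)\ge0,\quad \pi\ge0. \tag{3}
$$

**Proposition 1.** *Problem (3) has an optimal solution, and every optimal solution gives the MNO the payoff*

$$
\tfrac12\,g(0)+\tfrac12\max\{g(0),g(1)\}. \tag{4}
$$

Thus the MNO fares as if, with probability 1/2, no deal were possible, and with probability 1/2, it could choose $b$ and keep the entire gain.

## 4 One-to-Many Bargaining with Exogenous Sequence

### 4.1 Bargaining Problem

A *bargaining sequence* is a permutation $\boldsymbol l=(l_1,\ldots,l_N)$ of $\mathcal N$. At step $k$, the MNO and VO $l_k$ choose $(b_{l_k},\pi_{l_k})$ by the NBS, with $(0,0)$ as the disagreement result.

The MNO evaluates each result, including disagreement, by its eventual payoff (2). In doing so, it takes the earlier results as given and anticipates that the later steps will be settled in the same way. We denote the MNO's payoff from this backward induction by $U_0^{\boldsymbol l}$.

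### 4.2 MNO's Payoff after Bargaining

Let $\boldsymbol\xi=(\xi_1,\ldots,\xi_N)$ consist of independent fair coins with values in $\{0,1\}$. We call VO $n$ *available* if $\xi_n=1$.

**Definition 1.** *A selection rule for $\boldsymbol l$ is a map $\boldsymbol\beta:\{0,1\}^N\to\{0,1\}^N$ such that, for every VO $n$:*

*(R1) $\beta_n(\boldsymbol\xi)\le\xi_n$;*

*(R2) $\beta_n(\boldsymbol\xi)$ depends only on $\xi_n$ and the coins of the VOs that precede $n$ in $\boldsymbol l$.*

That is, a rule accepts only available VOs and cannot see the future. We write $\mathcal R^{\boldsymbol l}$ for the finite, non-empty set of these rules.

**Proposition 2.** *For every bargaining sequence $\boldsymbol l$, however ties in the NBS are broken,*

$$
U_0^{\boldsymbol l}=\max_{\boldsymbol\beta\in\mathcal R^{\boldsymbol l}}\ \mathbb E\big\{\Psi(\boldsymbol\beta(\boldsymbol\xi))\big\}. \tag{5}
$$

The objective in (5) contains neither the payments nor the sequence. The sequence matters only through the information constraint (R2).

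## 5 One-to-Many Bargaining with Endogenous Sequence

The MNO now chooses the sequence before the bargaining starts. A sequence is *optimal* if it maximizes $U_0^{\boldsymbol l}$ over all $N!$ permutations.

### 5.1 Example on the Influence of Bargaining Sequence

**Example 1.** We take the instance of Examples 1 and 2 in [1], where $T=1$ and $f_1(x)=\sqrt x$. VO *red* has $(X,Q)=(16,-3)$, and VO *white* has $(X,Q)=(9,-1.5)$. The welfare is $1$ with red alone, $1.5$ with white alone, and $0.5$ with both.

In either order, the best rule accepts only the first available VO. By (5), the MNO obtains $\frac12\cdot1+\frac14\cdot1.5=0.875$ if red comes first, and $\frac12\cdot1.5+\frac14\cdot1=1$ if white comes first. These are the values computed in [1].

### 5.2 Structural Property

**Definition 2** ([1]). *VO $n$ is of*

*(i) type 1, if $Q_n\ge0$;*

*(ii) type 2, if $Q_n<0\le Q_n+\sum_t f_t(X_n^t)$;*

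*(iii) type 3, if $Q_n+\sum_t f_t(X_n^t)<0$.*

Let $N_i$ be the number of type $i$ VOs, which may be zero. The assumptions on $f_t$ give $0\le f_t(y+x)-f_t(y)\le f_t(x)$ for all $x,y\ge0$. Hence, whatever the other entries of $\boldsymbol b$, raising $b_n$ from 0 to 1 changes $\Psi$ by at least $Q_n$ and at most $Q_n+\sum_t f_t(X_n^t)$. This yields the only property of $\Psi$ that the main theorem needs:

> **(M)** $\Psi$ is non-decreasing in $b_n$ if VO $n$ is of type 1, and non-increasing in $b_n$ if VO $n$ is of type 3.

**Proposition 3.** *Let $\boldsymbol l$ and $\boldsymbol l'$ be bargaining sequences. Suppose that, for every type 2 VO $n$, each VO of type 1 or 2 that precedes $n$ in $\boldsymbol l$ also precedes $n$ in $\boldsymbol l'$. Then $U_0^{\boldsymbol l'}\ge U_0^{\boldsymbol l}$.*

The two exchange results of [1] (Propositions 4 and 5 there) are special cases. Since Proposition 3 lets us move all the VOs at once, it gives the main theorem immediately.

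**Theorem 1** (Yu, Cheung, and Huang [1, Theorem 1]). *Let $\mathcal L^*$ be the set of optimal bargaining sequences whose first $N_1$ VOs are of type 1 and whose last $N_3$ VOs are of type 3. Then:*

*(i) $\mathcal L^*$ is non-empty;*

*(ii) in any $\boldsymbol l\in\mathcal L^*$, interchanging any two type 1 VOs, or any two type 3 VOs, leaves the MNO's payoff unchanged.*

Consequently, the MNO may fix any order for the type 1 VOs and for the type 3 VOs, and search only the $N_2!$ orders of the type 2 VOs. This is the *Optimal VO Bargaining Sequencing* algorithm of [1]. The order of the type 2 VOs can matter, as Example 1 shows.

### 5.3 Special Case 1: Only Type 1 VOs

By (5) and (R1), every sequence satisfies

$$
U_0^{\boldsymbol l}\le\overline U\triangleq\mathbb E\Big\{\max_{\boldsymbol b\le\boldsymbol\xi}\Psi(\boldsymbol b)\Big\}, \tag{6}
$$

where $\boldsymbol b\in\{0,1\}^N$ and the comparison is entrywise. If all VOs are of type 1, then by (M) the rule $\boldsymbol\beta(\boldsymbol\xi)=\boldsymbol\xi$ attains this bound under every sequence. This proves the following result.

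**Corollary 1** ([1, Theorem 3]). *If all VOs are of type 1, then for every sequence $\boldsymbol l$,*

$$
U_0^{\boldsymbol l}=2^{-N}\sum_{\boldsymbol b\in\{0,1\}^N}\Psi(\boldsymbol b). \tag{7}
$$

### 5.4 Special Case 2: Sortable VOs

The VOs are *sortable* if they can be labeled so that

$$
Q_1\ge\cdots\ge Q_N\qquad\text{and}\qquad X_1^t\ge\cdots\ge X_N^t\quad\text{for all }t. \tag{8}
$$

**Corollary 2.** *Under (8), the sequence $(1,\ldots,N)$ gives the MNO the payoff $\overline U$, and is therefore optimal.*

The optimality is Theorem 4(i) of [1], where it rests on an exchange lemma with nine cases. In Appendix E, we show instead that a greedy rule attains the bound (6).

## 6 Conclusion

We expressed the MNO's payoff under sequential Nash bargaining as the value of an online selection problem, and derived the structural theorem of [1] by modifying one selection rule. The argument explains the structure: the type 1 coins are useful information for the type 2 decisions, while the type 3 coins can be replaced by constants. Propositions 1 and 2 use no property of $\Psi$. Theorem 1 therefore holds for any real welfare function on $\{0,1\}^N$ and any division into three types that satisfies (M).

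We have not reduced the search over the type 2 VOs in general. Formula (5) may allow methods for order selection in optimal stopping to be applied to that problem.

## References

[1] H. Yu, M. H. Cheung, and J. Huang, "Cooperative Wi-Fi deployment: A one-to-many bargaining framework," arXiv:1608.01827, 2016. Statement numbers refer to this version.

[2] J. F. Nash, "The bargaining problem," *Econometrica*, vol. 18, no. 2, pp. 155–162, 1950.

[3] L. Gao, G. Iosifidis, J. Huang, L. Tassiulas, and D. Li, "Bargaining-based mobile data offloading," *IEEE Journal on Selected Areas in Communications*, vol. 32, no. 6, pp. 1114–1125, 2014.

[4] S. Moresi, S. C. Salop, and Y. Sarafidis, "A model of ordered bargaining with applications," working paper, 2008, as discussed in [1].

[5] A. Raskovich, "Ordered bargaining," *International Journal of Industrial Organization*, vol. 25, 2007.

[6] J. Münster and M. Reisinger, "Sequencing bilateral negotiations with externalities," ECONtribute Discussion Paper No. 096, 2021; revised July 2026.

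[7] T. P. Hill, "Prophet inequalities and order selection in optimal stopping problems," *Proceedings of the American Mathematical Society*, vol. 88, no. 1, pp. 131–137, 1983.

[8] S. Agrawal, J. Sethuraman, and X. Zhang, "On optimal ordering in the optimal stopping problem," in *Proc. of ACM EC*, 2020, pp. 187–188.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Annals of Mathematical Statistics*, vol. 24, no. 2, pp. 265–272, 1953.

## Appendix A: Proof of Proposition 1

Let $\Delta\triangleq\max\{g(0),g(1)\}-g(0)$. At any feasible point, the two factors in (3) are non-negative and sum to $g(b)-g(0)\le\Delta$. Their product is thus at most $\Delta^2/4$, with equality exactly when both equal $\Delta/2$. Equality is attained by taking $b$ to maximize $g$ and setting $\pi=\Delta/2$. Hence every optimal solution gives the MNO $g(0)+\Delta/2$, which is (4). ∎

## Appendix B: Proof of Proposition 2

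Relabel the VOs so that $\boldsymbol l=(1,\ldots,N)$. For $0\le k\le N$ and $\boldsymbol c\in\{0,1\}^k$, define

$$
G_k(\boldsymbol c)\triangleq\max\ \mathbb E\big\{\Psi(\boldsymbol c,\beta_{k+1},\ldots,\beta_N)\big\}, \tag{9}
$$

where the maximum is over all $\{0,1\}$-valued functions $\beta_n=\beta_n(\xi_{k+1},\ldots,\xi_n)\le\xi_n$, for $n>k$. Then $G_N=\Psi$, and $G_0$ is the right side of (5).

Let $k\ge1$ and $\boldsymbol c\in\{0,1\}^{k-1}$. A choice of $(\beta_k,\ldots,\beta_N)$ in $G_{k-1}(\boldsymbol c)$ amounts to choosing, separately for each value of $\xi_k$, a bit $\beta_k\le\xi_k$ and functions of the later coins as in (9). The later coins are independent of $\xi_k$, so

$$
G_{k-1}(\boldsymbol c)=\tfrac12\,G_k(\boldsymbol c,0)+\tfrac12\max\big\{G_k(\boldsymbol c,0),\,G_k(\boldsymbol c,1)\big\}. \tag{10}
$$

We prove the following claim by backward induction on $k$: *if the first $k$ bargaining steps end with deployment decisions $\boldsymbol c$ and total VO payoff $\Pi$, then the MNO's eventual payoff is $G_k(\boldsymbol c)-\Pi$.*

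For $k=N$, this is (2). Assume the claim for $k$, and let the first $k-1$ steps end with $\boldsymbol c$ and $\Pi$. A result $(b,\pi)$ at step $k$ then leaves the MNO with $G_k(\boldsymbol c,b)-\Pi-\pi$. Hence step $k$ is problem (3) with $g(b)=G_k(\boldsymbol c,b)-\Pi$. By Proposition 1 and (10), the MNO obtains $G_{k-1}(\boldsymbol c)-\Pi$, which is the claim for $k-1$.

Taking $k=0$ gives $U_0^{\boldsymbol l}=G_0$. ∎

## Appendix C: Proof of Proposition 3

Let $\boldsymbol\beta\in\mathcal R^{\boldsymbol l}$ attain the maximum in (5). Write $\boldsymbol\xi=(\boldsymbol\eta,\boldsymbol\zeta)$, where $\boldsymbol\zeta$ collects the type 3 coins and $\boldsymbol\eta$ the others. By independence, $U_0^{\boldsymbol l}$ is the average of $\mathbb E\{\Psi(\boldsymbol\beta(\boldsymbol\eta,\boldsymbol z))\}$ over the values $\boldsymbol z$ of $\boldsymbol\zeta$. Fix a value $\boldsymbol z$ for which this expectation is at least $U_0^{\boldsymbol l}$, and define

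$$
\beta'_n(\boldsymbol\xi)\triangleq
\begin{cases}
\xi_n, & \text{if VO } n \text{ is of type 1},\\
\beta_n(\boldsymbol\eta,\boldsymbol z), & \text{if VO } n \text{ is of type 2},\\
0, & \text{if VO } n \text{ is of type 3}.
\end{cases}
$$

The map $\boldsymbol\beta'$ satisfies (R1). Its decision on a type 1 or type 3 VO uses no other VO's coin. Its decision on a type 2 VO $n$ uses only $\xi_n$ and the coins of the type 1 and type 2 VOs that precede $n$ in $\boldsymbol l$. By hypothesis, these VOs also precede $n$ in $\boldsymbol l'$. Therefore $\boldsymbol\beta'\in\mathcal R^{\boldsymbol l'}$.

Passing from $\boldsymbol\beta(\boldsymbol\eta,\boldsymbol z)$ to $\boldsymbol\beta'(\boldsymbol\xi)$ keeps the type 2 entries. It can only raise the type 1 entries, by (R1), and can only lower the type 3 entries. By (5), (M), and the choice of $\boldsymbol z$, in that order,

$$
U_0^{\boldsymbol l'}\ \ge\ \mathbb E\big\{\Psi(\boldsymbol\beta'(\boldsymbol\xi))\big\}\ \ge\ \mathbb E\big\{\Psi(\boldsymbol\beta(\boldsymbol\eta,\boldsymbol z))\big\}\ \ge\ U_0^{\boldsymbol l}.
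$$

∎

## Appendix D: Proof of Theorem 1

(i) Since there are finitely many sequences, an optimal sequence $\boldsymbol l$ exists. Let $\boldsymbol l'$ list the type 1 VOs in any order, then the type 2 VOs in their order under $\boldsymbol l$, and then the type 3 VOs in any order. Proposition 3 gives $U_0^{\boldsymbol l'}\ge U_0^{\boldsymbol l}$, so $\boldsymbol l'\in\mathcal L^*$.

(ii) In a sequence from $\mathcal L^*$, such an interchange does not alter the set of predecessors of any type 2 VO. Proposition 3 thus applies in both directions, and the two payoffs are equal. ∎

## Appendix E: Proof of Corollary 2

Fix $\boldsymbol\xi$, and let $n_1<\cdots<n_r$ be the available VOs. By (8) and the monotonicity of each $f_t$, the prefix $\{n_1,\ldots,n_j\}$ has the greatest welfare among all sets of $j$ available VOs. Hence some prefix, possibly empty, attains $\max_{\boldsymbol b\le\boldsymbol\xi}\Psi(\boldsymbol b)$.

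Adding $n_j$ to the preceding prefix changes the welfare by

$$
d_j=Q_{n_j}+\sum_{t=1}^T\Big[f_t\big(Y_j^t+X_{n_j}^t\big)-f_t\big(Y_j^t\big)\Big],
\qquad\text{where } Y_j^t\triangleq\sum_{i<j}X_{n_i}^t .
$$

The difference $f_t(y+x)-f_t(y)$ is non-decreasing in $x\ge0$ and non-increasing in $y\ge0$. Together with (8), this gives $d_1\ge\cdots\ge d_r$. Accepting exactly those $n_j$ with $d_j\ge0$ therefore selects a best prefix.

The decision on an available VO $n_j$ depends only on $\xi_1,\ldots,\xi_{n_j}$, so this is a selection rule for $(1,\ldots,N)$. Its expected welfare is $\overline U$, and the corollary follows from (5) and (6). ∎
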